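# Subpolynomial space and query bounds for additive approximation of the distance to any one-pass logspace property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a property of strings of length $n$ that is recognized by an ordered read-once branching program, possibly nondeterministic, whose width and alphabet have size polynomial in $n$. We show that, for every fixed $\varepsilon>0$, a deterministic one-pass streaming algorithm can approximate the Hamming distance to the property within an additive $\varepsilon n$ using $n^{o(1)}$ bits of memory. The algorithm is non-uniform: only the memory kept between input symbols is counted. It rests on a sampling theorem, which gives the same accuracy, with high probability, from $n^{o(1)}$ nonadaptive queries. Both exponents are $O((\log\log n)^{-1/10})$.

We also give such properties for which additive error $n/10$ requires space $n^{\Omega(1/\log\log n)}$, and others for which any multiplicative approximation better than 2 requires space $\Omega(n)$. Both lower bounds hold for randomized algorithms.

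## 1 Introduction

A *program* of length $n$ and width $w$ over an alphabet $\Sigma$ is a directed graph with vertex layers $V_0,\dots,V_n$, each of size at most $w$. Each edge goes from one layer to the next and carries a set of symbols. The *cost* of a path from $V_0$ to $V_n$ on $x\in\Sigma^n$ is the number of $j$ for which $x_j$ is not in the set on its $j$th edge. We assume that such a path exists and write $\mathbf{dist}(x)$ for the least cost. When the sets are nonempty, $\mathbf{dist}(x)$ is the Hamming distance from $x$ to the property $\{y:\mathbf{dist}(y)=0\}$.

Programs are the nondeterministic ordered read-once branching programs. Every property that can be verified in one pass with $O(\log n)$ bits has a program of polynomial width. Monotonicity over a polynomial range is the basic example, since it is enough to remember the last value.

Dynamic programming computes $\mathbf{dist}(x)$ in a stream with one counter per vertex of a layer. This takes exponentially more memory than checking membership deterministically, and for $w\ge n$ it saves nothing over storing the input. For monotonicity, approximation removes this blowup. We ask whether that is a feature of monotonicity, or of all properties that are easy to check in a stream.

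**Previous Results.** Streaming approximation of the distance to monotonicity was begun by Gopalan, Jayram, Krauthgamer and Kumar [10]. A factor $1+\varepsilon$ in polylogarithmic space was reached with randomness by Saks and Seshadhri [19], and deterministically by Naumovitz and Saks [15]. The latter merge and shrink sketches of interval distance matrices, and their bound on the sketch size uses the order structure of the problem. For edit distance to a known string, a factor $1+\varepsilon$ is achievable in $\tilde O(\sqrt n)$ space [6, 8]. For general programs we know of no published improvement on dynamic programming.

In the query model, Newman [16] extended the testability of regular languages [1] to Boolean programs of width $w$, using $(2^w/\varepsilon)^{O(w)}$ queries. Constantly many queries no longer suffice for programs of almost linear size [3], and read-twice programs of constant width can require $n^{\Omega(1)}$ queries [9].

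The closest work in technique concerns edit distance. Andoni, Krauthgamer and Onak [2] sample hierarchically from one of the two strings. Mao and Rubinstein [14] and the recent almost-linear approximation scheme [17] reach a factor $1+\varepsilon$ by showing that alignments are predictable at most scales. Paths in a general program have no such geometry.

**Our Contributions.** Let $N$ bound $n$, $w$ and $|\Sigma|$, and let $p=\Theta((\log\log N)^{-1/10})$. We prove the following.

- A nonadaptive random sample of $N^{O(p)}$ symbols determines $\mathbf{dist}(x)$ within $O(pn)$, with high probability (Theorem 3.1). The distribution of the sample does not depend on the program. In particular, every property of polynomial width is tolerantly testable with $n^{o(1)}$ queries.
- A deterministic one-pass algorithm approximates $\mathbf{dist}(x)$ within $\varepsilon n$ in space $N^{O(p/\varepsilon)}$ (Theorem 3.2). The same holds for the edit distance to the language of an $N$-state nondeterministic automaton (Section 8).
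- Space $N^{\Omega(1/\log\log N)}$ is sometimes necessary, and multiplicative approximation can require linear space (Section 9).

For a small fixed $\varepsilon$, the worst-case space is therefore $N^{1/(\log\log N)^{\Theta(1)}}$. The multiplicative, polylogarithmic guarantee of [15] is stronger for monotonicity itself, but neither of its two features extends to all programs. Our upper bounds concern queries and stored bits. We claim no bound on running time or on the scratch space used between symbols.

Several ingredients are borrowed. The outer streaming scheme follows [15]. Tables indexed by a refinement round, with predictions made from earlier rounds, appear in [17]. Our first learner combines optimistic online learning [18], entropy regularization on flows [12] and the second-order update of [5]. The rounding in Section 5 uses min-wise sampling [4] and a telescoping of volume ratios as in [7]. The main new steps are a weak multiplicative estimate that holds for arbitrary programs (Section 7) and a two-scale argument that turns it into an accurate additive one (Section 4).

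## 2 Preliminaries

We may assume that $N$ exceeds a large absolute constant. All implied constants are absolute. Set

$$L=\lceil\log_2N\rceil,\qquad \ell=\ln L,\qquad p=\ell^{-1/10},\qquad \tau=L^{-4},$$
$$m=\lceil \ell/p\rceil,\qquad B=2^m,\qquad M=\lceil\sqrt{3L/m}\,\rceil,\qquad d=M^2,\qquad A=\lceil pM\rceil .$$

Then $md=\Theta(L)$, $B^d\ge N^3$ and $\ln A=\Theta(\ell)$. Moreover, $B$ exceeds every fixed power of $L$, and $A$ exceeds every fixed power of $m$. A probability is *overwhelming* if it is $1-2^{-\Omega(L^2)}$. We take union bounds over $2^{O(L)}$ such events without comment. We write $\operatorname{avg}$ for a uniform average.

- A *trellis* of length $n$ is a layered graph with layers $0,\dots,n$, one source, one sink and no parallel edges, in which every vertex and edge lies on a source-to-sink path. *Column* $j$ consists of the edges entering layer $j$. For a source-to-sink path $P$, we write $P(z)$ for its vertex in layer $z$ and $P_j$ for its edge in column $j$.
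- A *flow* is a convex combination of the indicator vectors of source-to-sink paths. For functions on the edges, put $\langle\sigma,c\rangle=\frac1n\sum_e\sigma(e)c(e)$ and $\operatorname{val}(c)=\max_P\langle P,c\rangle$. A *weighting* is a function from the edges to $[0,1]$.
- The *diamond* $\Diamond_r(z)$ of $P$ is the set of vertices in layer $z$ that lie on a path from $P(z-r)$ to $P(z+r)$. Here the trellis is continued in both directions by layers with one vertex. Diamonds grow with $r$.
- A *prior* is a positive function $\mu$ on the vertices that sums to at most 1 on each layer and equals 1 at the source and sink. The *complexity* of $P$ is $\frac1n\sum_z\ln(1/\mu(P(z)))$.
- A *tower* is a complete $B$-ary tree in which each node has a set of $2^{O(L)}$ *states*. Each state of an inner node has a trellis of length $B$, with a prior bounded below by $2^{-O(L)}$. Each edge in column $j$ of this trellis is labelled by a state of the $j$th child.
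- A *derivation* of a state chooses a path in its trellis and, recursively, a derivation of every label on that path. Given weights on the states of the leaves, the *weight* of a derivation is the average weight of its leaf states. The *value* of a state is the largest weight of a derivation.
- For a fixed derivation, $h(I)$ is the complexity of the path chosen at node $I$. For a leaf $J$, $H(J)$ is the sum of $h(I)$ over the inner nodes above $J$.

We will use the following fact at two different scales.

**PROPOSITION 2.1.** *A token starts in lane 0 and makes finitely many steps. If it is in lane $a$ at step $t$, then, whatever the past, it stays with probability at least $e^{-b(t,a)}$, and otherwise moves to lane $a+1$. Suppose that $b\ge0$ and $\sum_{t,a}b(t,a)\le\frac14A\ln A$. Then the token reaches lane $2A$ with probability at most $\tau$.*

*Proof.* At least $A$ of the lanes $0,\dots,2A-1$ satisfy $\sum_t b(t,a)\le\frac14\ln A$. A token entering such a lane stays there to the end with probability at least $A^{-1/4}$. It leaves all of them with probability at most $(1-A^{-1/4})^A\le\tau$. □

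## 3 A Subpolynomial Space Streaming Algorithm

The sketches of our algorithm come from the following theorem.

**THEOREM 3.1.** (Sampling) *For $n\le N$ there is a distribution on sets $Q\subseteq[n]$ of size $N^{O(p)}$, depending only on $n$ and $N$, with the following property. For every trellis of length $n$ and width at most $N$, there is a randomized rule that, for any weighting $c$, reads only the columns of $c$ in $Q$ and estimates $\operatorname{val}(c)$ within $\eta=O(p)$. It fails with probability at most $N^{-3}$.*

Fix a program with $n,w,|\Sigma|\le N$. For an interval $I=(a,b]$ and $x\in\Sigma^I$, let $D_x(u,v)$ be the least cost on $x$ of a path from $u\in V_a$ to $v\in V_b$. Which entries of $D_x$ are infinite does not depend on $x$, and distances between matrices will refer to the largest difference of finite entries.

Merge parallel edges, and give an edge in column $j$ weight 1 if its set contains $x_j$ and weight 0 otherwise. The paths from $u$ to $v$ form a trellis of value $1-D_x(u,v)/|I|$, and reading a column takes one query to $x$. Apply Theorem 3.1 to all pairs $(u,v)$ with the same $Q$. With probability at least $1-1/N$, this estimates all of $D_x$ within $\eta|I|$. For $I=[n]$ it proves the query bound stated in the introduction.

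Call $Q$ *good* for $x$ if the estimate is this accurate with probability more than $1/2$ conditioned on $Q$. Every $x$ has a good set. The streaming algorithm uses two operations.

- SHRINK maps $x\in\Sigma^I$ to the *sketch* $(Q,x|_Q)$, where $Q$ is the first good set for $x$ in a fixed order. For each sketch that can occur, we fix one string having that sketch and call it the *representative*.
- MERGE takes sketches of consecutive intervals and concatenates their representatives.

Let $g=\lfloor\varepsilon/2\eta\rfloor$. If $g=0$, the algorithm stores the input. Otherwise, arrange $[n]$ as the leaves of a tree of intervals with height $g$ and degree at most $\lceil n^{1/g}\rceil$. A leaf is sketched by its own symbol. When the last child of a node has been read, apply MERGE and then SHRINK to the sketches of its children, and discard those sketches. At the end, output $\mathbf{dist}$ of the representative at the root.

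**THEOREM 3.2.** (Main Theorem) *Let $0<\varepsilon<1$, and fix a program whose length $n$, width and alphabet size are at most $N$. The algorithm above is deterministic, makes one pass, and keeps*
$$N^{O(1/(\varepsilon(\log\log N)^{1/10}))}$$
*bits between input symbols. It approximates $\mathbf{dist}(x)$, and indeed every finite entry of $D_x$, within $\varepsilon n$.*

## 4 Proof of the Main Theorem

*Proof of Theorem 3.2, given Theorem 3.1.* Suppose that $x,x'\in\Sigma^I$ have the same sketch $(Q,x|_Q)$. Conditioned on $Q$, the estimate has the same distribution for both strings, so some outcome is accurate for both. Hence $D_x$ and $D_{x'}$ are within $2\eta|I|$.

The matrix of a concatenation is the min-plus product of the matrices of its parts, and errors add under this product. By induction, the representative at a node $I$ of height $i$ has a matrix within $2\eta i|I|$ of the true one. At the root this is at most $\varepsilon n$.

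At most $g\lceil n^{1/g}\rceil$ sketches of $N^{O(p)}$ bits are stored, and $1/g=O(p/\varepsilon)$. If $g=0$, then $p/\varepsilon=\Omega(1)$ and the bound is trivial. □

Theorem 3.1 follows from three lemmas, which are proved in Sections 5, 6 and 7. The first turns a trellis into a tower with a nearly optimal derivation of low complexity.

**LEMMA 4.1.** (TOWER) *From a trellis of length $n\le N$ and width at most $N$ one can build a random tower of height $d$ with one root state, such that the following hold for every weighting $c$.*

1. *The weights at each leaf are determined by at most one column of $c$. The map from leaves to columns has a distribution that depends only on $n$ and $N$.*
2. *The root state has value at most $\frac12\operatorname{val}(c)$.*
3. *It has a derivation $\pi$ of weight at least $\frac12\operatorname{val}(c)-2\tau$ with $\mathbb E\operatorname{avg}_JH(J)=O(L)$.*

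We will compute an increasing sequence of lower bounds on the value of each state. The index $k$ in this sequence is called the *row*. A node may read row $k-1$ at all its children, but row $k$ at only a few. Following row $k-1$ of the children is therefore free, and the difficulty is to avoid losing a row at every level.

**LEMMA 4.2.** (STEP) *There is a procedure that takes a trellis of length $B$ with a prior, and weightings $c^0\le\dots\le c^K$ with $K\le L$. It returns $y^1\le\dots\le y^K\le1$ with $y^k\ge\operatorname{val}(c^{k-1})$. Its random choices do not depend on its input and determine a set of $2^{O(\ell)}$ columns. The output $y^k$ depends only on $c^0,\dots,c^{k-1}$ and on these columns of $c^k$.*

*For each path $P$ of complexity $h\le L^2$, the following hold with overwhelming probability.*

(a) *$y^k\le\operatorname{val}(c^k)$ for all $k$.*

(b) *There are $\beta_{jk}\in[0,1)$ with $\sum_k\operatorname{avg}_j\beta_{jk}\ln\frac1{1-\beta_{jk}}\le16h$ such that, for all $k$,*
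$$y^k\ge\operatorname{avg}_j\big[(1-\beta_{jk})c^k(P_j)+\beta_{jk}c^{k-1}(P_j)\big]-\tau^2 .$$

(c) *If $c^0\ge\tau$, then every $R\subseteq[K]$ with $|R|\le m^{10}$ satisfies*
$$\sum_{k\in R}\ln y^k\ge\sum_{k\in R}\langle P,\ln c^k\rangle-O\!\left(1+\frac{h\ln^2\ell}{\ell}\right).$$

The third lemma crosses $M$ levels at once. It recovers a small fraction of an improvement that it is allowed only to sample.

**LEMMA 4.3.** (JUMP) *There are $\delta=\exp(-O(p^{-4}\ln^2\ell))$, with $\delta\le 1$, and a procedure that takes a tower of height $M$, a root state, and leaf weights $0\le c^-\le c^+\le1$. Its random choices do not depend on its input and determine a set of $2^{O(\ell M)}$ leaves. It reads $c^-$ everywhere and $c^+$ only at those leaves.*

*Fix a derivation, let $c_J^\pm$ be the weights of its state at leaf $J$, and call $J$ light if $H(J)\le Mm/p^2$. With overwhelming probability, the output is at most the value of the root state under $c^+$, and at least*
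$$\operatorname{avg}_J\big[c_J^-+\delta\,\mathbf 1[J\text{ light}]\,(c^+_J-c^-_J)\big]-O(L^{-2}).$$

*Proof of Theorem 3.1.* Build the tower of Lemma 4.1 and put $K=10AM$, which is at most $L$. We define tables $f^k$ on the states, for integers $k\le K$.

- For $k\le0$, let $f^k=0$. At a leaf, $f^k$ is the weight for every $k\ge1$.
- At an inner node, apply STEP to each state, with $c^k(e)$ equal to $f^k$ of the label of $e$. Let $f^k=y^k$.
- If the height of the node is a multiple of $M$, also apply JUMP for each state and each $k\in[K]$. Use the next $M$ levels as the tower, with $c^-=f^{k-M}$ and $c^+=f^k$. Raise $f^k$ to the largest output obtained in rows up to $k$, if that is larger, and cap it at 1.

All calls to the same procedure at one node share their random choices, and different nodes use independent choices. The tables are nondecreasing in $k$. The inputs at a node are independent of the choices made there, so with overwhelming probability all the guarantees hold, with $\pi$ as the derivation. In that event no table entry exceeds the value of its state.

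*Number of queries.* Choose $q=2^{O(\ell)}$ so that STEP samples at most $q$ columns and JUMP at most $q^M$ leaves. Let $C(i,k)$ bound the number of leaves needed for rows up to $k$ at height $i$. Then $C(0,k)\le1$, $C(i,k)=0$ for $k\le0$, and
$$C(i,k)\le qC(i-1,k)+BC(i-1,k-1)+q^MC(i-M,k)+B^MC(i-M,k-M).$$
The last two terms occur only when $M$ divides $i$. Induction gives $C(i,k)\le B^k(4q)^i$. At the root this is $2^{O(mK+\ell d)}=2^{O(pL)}$. The set of leaves read is determined by the random choices alone.

*The first scale.* Fix an outcome in which the guarantees hold, and write $f^k(I)$ for the entry at the state that $\pi$ chooses at $I$. For the $j$th child $I'$ of $I$, let $b(I',k)=\ln\frac1{1-\beta_{jk}}$ if $k\ge1$ and $\beta_{jk}>p$. Let $b(I',k)=0$ otherwise. Lemma 4.2(b) and monotonicity in $k$ give
$$\operatorname{avg}_{I'}\sum_kb(I',k)\le 16h(I)/p, \tag{4.1}$$
$$f^k(I)\ge\operatorname{avg}_{I'}\big[\alpha f^k(I')+(1-\alpha)f^{k-1}(I')\big]-\tau^2,\qquad \alpha=(1-p)e^{-b(I',k)}. \tag{4.2}$$

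We read (4.2) as the motion of a token that descends to a random child. With probability $p$ it is *forced* to drop one row. Otherwise it keeps its row with probability $e^{-b(I',k)}$ and drops one row with the remaining probability.

Let $I$ have height a positive multiple of $M$, and let $J$ be a descendant $M$ levels below it. Call $(J,k)$ *closed* if
$$\sum_{I'}\ \sum_{k-M<k'\le k}b(I',k')>\tfrac14A\ln A,$$
where $I'$ runs over the $M$ nodes after $I$ on the path to $J$. Let $\chi(J,k)$ be the indicator of this event.

Start the token at $(I,k)$ and condition on its arriving at $J$. It drops at most $M$ rows. By a Chernoff bound, at most $2A$ drops are forced, except with probability $\tau$. Condition also on which steps are forced, and let the lane be the number of unforced drops so far. Distinct pairs (step, lane) correspond to distinct pairs (node, row), and the token makes all its steps from rows in $(k-M,k]$. If $(J,k)$ is not closed, Proposition 2.1 therefore bounds the unforced drops by $2A$, except with probability $\tau$. Iterating (4.2) gives
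$$f^k(I)\ge\operatorname{avg}_Jf^{\,k-4A-M\chi(J,k)}(J)-O(L^{-2}). \tag{4.3}$$

*The second scale.* Lemma 4.3 gives a second bound,
$$f^k(I)\ge\operatorname{avg}_J\big[\delta_Jf^k(J)+(1-\delta_J)f^{k-M}(J)\big]-O(L^{-2}), \tag{4.4}$$
where $\delta_J=\delta$ if $J$ is light in the tower below $I$, and $\delta_J=0$ otherwise.

Combine (4.3) and (4.4) with weights $1-p$ and $p$. By monotonicity, the result is bounded below by a new token that descends $M$ levels per step. It always drops $4A$ rows, and it may make an *extra drop* of $M$ rows:

- If $J$ is not light, the extra drop is forced.
- If $J$ is light, it is forced with probability $p(1-\delta)$.
- If it is not forced, it is avoided surely when $(J,k)$ is not closed, and with probability at least $p\delta$ when $(J,k)$ is closed.

Start this token at the root in row $K$. It reaches a uniformly random leaf $J^*$ in $M$ steps. Let $\mathcal B$ be the sum of $b(I',k)$ over all $k$ and all nonroot nodes $I'$ on the path to $J^*$. By Lemma 4.1, (4.1) and Markov's inequality, with probability $1-O(p)$ over the algorithm and $J^*$, the guarantees hold and
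$$H(J^*)\le L/p,\qquad \mathcal B\le L/p^2=O(A^2\ell/p^5).$$
Fix such an outcome.

At most $(L/p)/(Mm/p^2)\le A$ steps are not light. Except with probability $\tau$, at most $2A$ other steps are forced. Condition on the forced steps, and let the lane count the unforced extra drops.

At any one step, the rows of different lanes differ by multiples of $M$. Their windows $(k-M,k]$ are therefore disjoint. It follows that at most
$$\frac{4\mathcal B}{A\ln A}=O(A/p^5)$$
pairs (step, lane) are closed. Give each closed pair the barrier $\ln(1/p\delta)$, and every other pair the barrier 0. The total barrier is
$$O(Ap^{-9}\ln^2\ell)=O(A\ell^{9/10}\ln^2\ell)\le\tfrac14A\ln A .$$
By Proposition 2.1, there are fewer than $2A$ unforced extra drops, except with probability $\tau$.

So with probability $1-O(p)$ the token drops at most $4AM+5AM<K$ rows. It then ends in a positive row, where the table equals the leaf weight. Hence
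$$\mathbb E f^K(\text{root})\ge\tfrac12\operatorname{val}(c)-O(p).$$
Also $f^K(\text{root})\le\frac12\operatorname{val}(c)$ with overwhelming probability. By Markov's inequality, $2f^K(\text{root})\ge\operatorname{val}(c)-O(p)$ with probability at least $1/2$. The maximum of $4L$ independent runs has the required accuracy. □

## 5 Building the Tower

*Proof of Lemma 4.1.* Replace each edge by a path of $\lfloor B^d/2n\rfloor$ edges of the same weight. The width is now at most $W=N^2$. Prepend a number of columns chosen uniformly from $\{0,\dots,B^d/2-1\}$, and append columns to reach length $B^d$. Each added column is a single edge of weight 0. The new value lies between $\frac12\operatorname{val}(c)-\tau$ and $\frac12\operatorname{val}(c)$.

The nodes of the tower are the $B$-adic intervals $[a,b]$. The states of $[a,b]$ are the pairs $(u,v)$ of vertices in layers $a$ and $b$ such that $u$ reaches $v$. The trellis of $(u,v)$ consists of the vertices on $u$–$v$ paths that lie at endpoints of the children. Two of them in consecutive layers are joined when the first reaches the second, and this pair is the label of the edge. Leaf states are edges and keep their weights. Items 1 and 2 follow.

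Order each layer by an independent random permutation. In the trellis of a state, give the $i$th vertex of each inner layer the prior $1/(2i^2)$.

Let $P$ be an optimal path. A position $0<z<B^d$ has *height* $i$ if $B^{i-1}$ divides $z$ and $B^i$ does not. Put $r_i=\lfloor B^{i-2}\rfloor$, and call $[z-r_i,z+r_i]$ the *zone* of $z$. Call $z$ *clean* if $|z-z'|>3r_{i'}$ for every position $z'$ of height $i'>i$.

The zones of clean positions are disjoint. Inside each of them, reroute $P$ through the first vertex of $\Diamond_{r_i}(z)$. The resulting path $P'$ defines the derivation $\pi$. It differs from $P$ in at most a $2d/B\le\tau$ fraction of the columns, which gives the bound on its weight.

Let $z$ be clean of height $i$, inside the node $[a,b]$ of height $i$. Zones of height at least $i+2$ do not meet $[a,b]$, and all other zones have radius at most $B^{i-1}$. So $P'$ meets $P$ in $[a-B^i,a]$ and in $[b,b+B^i]$. The layer at $z$ in the trellis of $(P'(a),P'(b))$ is therefore contained in $\Diamond_{r_{i+3}}(z)$. The expected rank of $P'(z)$ in that layer is at most $|\Diamond_{r_{i+3}}(z)|/|\Diamond_{r_i}(z)|$.

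Put $\phi(r)=B^{-d}\sum_z\ln|\Diamond_r(z)|$. This lies in $[0,\ln W]$ and does not depend on the random shift. Each layer of the subdivided trellis lands on a multiple of $B^{i-1}$ with probability $B^{1-i}$. The positions of height $i$ that are not clean number at most $(6d/B)B^{d-i+1}$, and their ranks are at most $W$. By Jensen's inequality, the nodes of height $i$ satisfy
$$\mathbb E\operatorname{avg}_Ih(I)\le\ln2+2\big(\phi(r_{i+3})-\phi(r_i)\big)+\frac{12d}{B}\ln W .$$
The sum over $i\le d$ telescopes to $O(d+\ln W)=O(L)$. □

## 6 The Procedure STEP

In this section we prove Lemma 4.2. For each row $k$ we describe $2^{O(L^2)}$ *candidate* flows. A given column of all the candidates can be computed from $c^0,\dots,c^{k-1}$ and $2^{O(\ell)}$ columns of $c^k$, chosen independently of the input.

Estimate $\langle\sigma,c^k\rangle$ for each candidate $\sigma$ from one fresh sample of $L^{30}$ uniform columns, and subtract $\tau^2/4$. By Hoeffding's inequality, with overwhelming probability every estimate lies in
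$$[\langle\sigma,c^k\rangle-\tau^2/2,\ \langle\sigma,c^k\rangle].$$
Let $y^k$ be the largest of these estimates, $\operatorname{val}(c^{k-1})$ and, if $k>1$, $y^{k-1}$. This gives (a). Parts (b) and (c) each use their own family of candidates.

### Proof of (b)

These candidates do not read $c^k$ at all. For a flow $\sigma$ and a positive function $\nu$ on the edges, let
$$D(\sigma\|\nu)=\langle\sigma,\ln(\sigma/\nu)\rangle-1+\langle\nu,1\rangle\ \ge0.$$
A *rate* is a power of two in $[L^{-12},L^{12}]$. A *schedule* assigns to each row either a rate or the instruction to skip.

Start from $\nu_0(uv)=\mu(u)\mu(v)$. In row $k$, for each rate $\lambda$, let $\sigma_k^\lambda$ be the flow minimizing
$$D(\sigma\|\nu_{k-1})-\lambda\langle\sigma,c^{k-1}\rangle.$$
It is positive on every edge. Put $\Delta=c^k-c^{k-1}$. If the schedule prescribes $\lambda$, set $\nu_k=\sigma_k^\lambda\cdot(1+\lambda\Delta)$. If it skips, set $\nu_k=\nu_{k-1}$. The candidates are the flows $\sigma_k^\lambda$, over all schedules and rates.

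Let $\Phi_k=D(P\|\nu_k)$, so that $\Phi_0\le2h$. Let $g(\lambda)=\langle P,\ln(1+\lambda\Delta)\rangle/\lambda$. Optimality of $\sigma=\sigma_k^\lambda$ gives
$$\langle P-\sigma,\ln(\sigma/\nu_{k-1})\rangle\ge\lambda\langle P-\sigma,c^{k-1}\rangle.$$
So if rate $\lambda$ is used, then
$$\begin{aligned}\Phi_{k-1}-\Phi_k&=\langle P,\ln(\sigma/\nu_{k-1})\rangle+\lambda g(\lambda)+\langle\nu_{k-1},1\rangle-1-\lambda\langle\sigma,\Delta\rangle\\&\ge\lambda\big(\langle P,c^{k-1}\rangle+g(\lambda)-\langle\sigma,c^k\rangle\big),\end{aligned}\tag{6.1}$$
where we dropped the term $D(\sigma\|\nu_{k-1})\ge0$.

We choose a schedule, row by row, along which $\Phi_k$ does not increase. Let
$$a=\max_\lambda\langle\sigma_k^\lambda,c^k\rangle-\langle P,c^{k-1}\rangle+\tau^2/4 .$$
Then $y^k\ge\langle P,c^{k-1}\rangle+a-3\tau^2/4$. Since $\Phi_{k-1}\le2L^2$ and $D\geq0$, inequality (6.1) shows that the largest rate satisfies $g(\lambda)\le a$. Let $\lambda^*$ be the least rate that does.

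If $\lambda^*/4$ is not a rate, skip the row and put $\beta_{jk}=0$. The required bound on $y^k$ holds because $g(\lambda^*)\ge\langle P,\Delta\rangle-\lambda^*$.

Otherwise use $\lambda=\lambda^*/4$, and put $z_j=\lambda\Delta(P_j)$ and $\beta_{jk}=2z_j/(1+2z_j)$. From $\ln(1+t)\ge t/(1+t/2)$ we get
$$a\ge g(4\lambda)\ge\operatorname{avg}_j(1-\beta_{jk})\Delta(P_j),$$
which is the required bound on $y^k$. Since $a<g(2\lambda)$, (6.1) also gives
$$\Phi_{k-1}-\Phi_k\ge\lambda\big(g(\lambda)-g(2\lambda)\big)=\tfrac12\operatorname{avg}_j\ln\Big(1+\frac{\beta_{jk}}4\cdot\frac{\beta_{jk}}{1-\beta_{jk}}\Big)\ge\tfrac18\operatorname{avg}_j\beta_{jk}\ln\frac1{1-\beta_{jk}} .$$
The last step is concavity of the logarithm. Summing over $k$ proves (b). □

### Proof of (c)

Put $S=\ln(1/\tau)$, and note that $S\le m$. Pad the trellis to length $2B$ with single edges of weight 1 and vertices of prior 1, placing a uniform number in $\{0,\dots,B-1\}$ of the new columns first. Inner products continue to refer to the original $B$ columns.

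A *policy* $\rho$ gives, for each dyadic interval $I$ of length at least 2 and each connected pair $(u,v)$ at its ends, a distribution $\rho(\cdot\mid I,u,v)$ on the midpoint vertices of $u$–$v$ paths. Choosing midpoints recursively gives a random path, and hence a flow $\sigma_\rho$. The initial policy $\rho_0$ chooses in proportion to $\mu$.

One *round* with weights $c^k$ updates $\rho$ as follows. For a column $t$ in $I$, let $Z_t(I,u,v)$ be the expected weight of the edge that $\rho$ chooses in column $t$, starting from $(I,u,v)$. Each interval $I$ draws an independent uniform column $t\in I$ and sets
$$\rho'(x\mid I,u,v)=\rho(x\mid I,u,v)\,\frac{Z_t(I',u',v')}{Z_t(I,u,v)} .$$
Here $I'$ is the half of $I$ containing $t$, and $(u',v')$ is $(u,x)$ or $(x,v)$ accordingly. This is again a probability distribution. (If $c^0\ge\tau$ fails, this family is omitted.)

Given $R$, run $T=\lceil\ell/\ln\ell\rceil$ rounds for each $k\in R$, in increasing order of $k$. Let $\sigma_k$ be the average of the flows of the $T$ policies held at the start of the rounds for row $k$. The candidates are these flows, over all $R$ and over $L^3$ independent repetitions. Within a repetition, the random choices for a given row and round are the same for all $R$.

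Updating one interval reads one column and the preceding policy at no more than $m+1$ intervals. A column of $\sigma_k$ therefore depends on at most $T(m+1)(m+2)^T=2^{O(\ell)}$ columns of $c^k$, as required.

*Progress in a round.* For a path $P'$, put
$$\Psi(\rho)=\frac1B\sum_{I=[a,b]}|I|\,\ln\rho\big(P'(\tfrac{a+b}2)\mid I,P'(a),P'(b)\big).$$
In the expected change of $\Psi$, the ratios for a fixed column $t$ telescope from the root to $t$. Added columns contribute zero. By Jensen's inequality,
$$\mathbb E[\Psi(\rho')-\Psi(\rho)]=\frac1B\sum_t\big[\ln c^k(P'_t)-\ln Z_t(\text{root})\big]\ge\langle P',\ln c^k\rangle-\ln\langle\sigma_\rho,c^k\rangle. \tag{6.2}$$

*The comparison path.* We take $P'$ to be a random perturbation of $P$, independent of the sampled columns. Let $\kappa=\lceil14\log_2m\rceil$. The midpoint $z$ of a dyadic interval $I$ has *radius* $r(z)=\lfloor2^{-\kappa}|I|\rfloor$, and the positions $0$ and $2B$ have radius 0. An interval $I$ is *alive* if its ancestors are alive and both its ends have radius at most $|I|/4$.

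Generate $P'$ from the top down. At the midpoint $z$ of an alive interval, draw from $\mu$ restricted to the diamond $\Diamond_{r(z)}(z)$ of $P$. In other intervals, follow $\rho_0$.

Suppose that $I=[a,b]$ is alive and has midpoint $z$. Then $P'(a)\in\Diamond_{r(a)}(a)$ and $a+r(a)\le z-r(z)$, and the symmetric statements hold at $b$. So the set of midpoint vertices between $P'(a)$ and $P'(b)$ contains $\Diamond_{r(z)}(z)$ and is contained in $\Diamond_{|I|}(z)$. In particular, $P'$ is well defined.

The paths $P$ and $P'$ agree in every alive column. Every other column lies within distance $4r(z)$ of some position $z$, so there are at most $16(m+1)2^{-\kappa}B$ of them. Since $|\ln c^k|\le S$, we obtain
$$\sum_{k\in R}\langle P-P',\ln c^k\rangle\le 16(m+1)2^{-\kappa}S|R|\le1. \tag{6.3}$$

By nonnegativity of relative entropy, every policy $\rho$ independent of $P'$ satisfies, for each fixed shift,
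$$\mathbb E_{P'}[\Psi(\rho)-\Psi(\rho_0)]\le\frac1B\sum_I|I|\ln\frac{\mu(\Diamond_{|I|}(z))}{\mu(\Diamond_{r(z)}(z))},$$
where $z$ is the midpoint of $I$.

Put $\phi(r)=\frac1B\sum_z\ln(1/\mu(\Diamond_r(z)))$, which lies in $[0,h]$. An original layer is the midpoint of an interval of length $2^i$ with probability at most $2^{1-i}$. Averaged over the shift, the right side is thus at most
$$2\sum_{i=1}^{m+1}\big[\phi(\lfloor2^{i-\kappa}\rfloor)-\phi(2^i)\big]\le2\kappa h .$$

Now sum (6.2) over all rounds, and use (6.3) and concavity of the logarithm. The random variable
$$X=\sum_{k\in R}\big(\langle P,\ln c^k\rangle-\ln\langle\sigma_k,c^k\rangle\big)$$
satisfies
$$\mathbb EX\le1+2\kappa h/T=O(1+h\ln^2\ell/\ell).$$
Since $|X|\le m^{11}$, we have $X\le\mathbb EX+1$ with probability at least $1/(2m^{11}+1)$. With overwhelming probability, each $R$ has a repetition in which this happens. In that repetition $y^k\ge(1-\tau)\langle\sigma_k,c^k\rangle$, which proves (c). □

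## 7 The Procedure JUMP

We first treat the case $c^-=0$. The point is that STEP loses very little on a logarithmic scale. Part (b) handles rows in which the tables change slowly, and part (c) handles the few remaining rows.

**LEMMA 7.1.** *Lemma 4.3 holds for $c^-=0$, even if leaves with $H(J)\le2Mm/p^2$ are counted as light.*

*Proof.* Raise all leaf weights to at least $\tau$. Define tables $f^0,\dots,f^A$ as in Section 4, using only STEP and starting from $f^0=\tau$. Output $\max(0,f^A-\tau)$ at the root state. The upper bound follows from Lemma 4.2(a). With $q$ as before, at most $(q+1)^MB^A=2^{O(\ell M)}$ leaves are read.

Fix the derivation and assume the guarantees of STEP. Let $v(J)=\max(c_J^+,\tau)$ at light leaves, and $v(J)=\tau$ at the others. Let $v(I)$ be the average of $v$ over the leaves below $I$. If $v(\text{root})\le\sqrt\tau$, there is nothing to prove. Otherwise it suffices to show that $f^A(\text{root})\ge\delta\,v(\text{root})$.

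With $S=\ln(1/\tau)\le m$, define
$$G^k(I)=\ln\frac{f^k(I)}{v(I)}\in[-S,S],\qquad F(I)=\sum_{k=1}^AG^k(I).$$
At a leaf, $F\ge0$.

Fix an inner node $I$, and use the subscript $j$ for its $j$th child. Put
$$\omega_j=v_j/v(I),\qquad \mathbb E_\omega X=\operatorname{avg}_j\omega_jX_j,\qquad \xi(I)=\operatorname{avg}_j|\omega_j-1|.$$
We claim that
$$F(I)\ge\mathbb E_\omega F_j-O\Big(1+\frac{h(I)\ln^2\ell}{\ell}+m^{11}\xi(I)\Big). \tag{7.1}$$

Let $U^k=\ln\mathbb E_\omega e^{G^k_j}$. This is nondecreasing in $k$, with total increase at most $S$. Let $E_j^k=G_j^k-U^k$, and let
$$\Gamma=\sum_{k=1}^A(U^k-\mathbb E_\omega G^k_j)=\sum_{k=1}^A\mathbb E_\omega\big[e^{E_j^k}-1-E_j^k\big].$$

*Case 1: $\Gamma\ge S$.* STEP gives $G^k(I)\ge U^{k-1}$. Therefore $F(I)\ge\mathbb E_\omega F_j+\Gamma-S$, and (7.1) holds.

*Case 2: $\Gamma<S$.* Since $e^t-1-t\ge t^2/(2+|t|)$ and $|E_j^k|\le2S$, we have $\sum_k\mathbb E_\omega(E_j^k)^2\le4m^2$.

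Divide the rows into blocks of $m^4$, ignoring a final incomplete block. In each block, mark a row that minimizes $\mathbb E_\omega(E_j^k)^2$. The marked rows $k_1<k_2<\cdots$ satisfy
$$\sum_i\mathbb E_\omega(E_j^{k_i})^2\le4/m^2.$$
Call the segment $(k_i,k_{i+1}]$ *smooth* if $U^{k_{i+1}}-U^{k_i}\le m^{-4}$. Let $R$ be the set of rows in no smooth segment. At most $Sm^4$ segments are not smooth, so $|R|\le2Sm^8+3m^4\le m^{10}$.

Put $\Delta_j^k=G_j^k-G_j^{k-1}\ge0$. On a segment,
$$\sum_k(\Delta_j^k)^2\le(G_j^{k_{i+1}}-G_j^{k_i})^2\le3\big[(U^{k_{i+1}}-U^{k_i})^2+(E_j^{k_i})^2+(E_j^{k_{i+1}})^2\big].$$
Summing over the smooth segments gives
$$\sum_{k\notin R}\mathbb E_\omega(\Delta_j^k)^2\le27/m^2.$$

For $k\notin R$, Lemma 4.2(b), the bound $f\ge\tau$ and Jensen's inequality give
$$G^k(I)\ge\mathbb E_\omega[G_j^k-\beta_{jk}\Delta_j^k]-2\tau .$$
We have $\omega_j\le\sqrt{\omega_j}+|\omega_j-1|$ and $\sum_k\operatorname{avg}_j\beta_{jk}^2\le16h(I)$. By Cauchy–Schwarz,
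$$\sum_{k\notin R}\mathbb E_\omega\beta_{jk}\Delta_j^k\le\sqrt{16h(I)\cdot27/m^2}+S\xi(I)=O\big(1+h(I)/\ell+S\xi(I)\big).$$

For $k\in R$, use $\mathbb E_\omega\ln\omega_j\ge0$ to get
$$\operatorname{avg}_j\ln f_j^k-\ln v(I)\ge\mathbb E_\omega\ln f_j^k-\ln v(I)-S\xi(I)\ge\mathbb E_\omega G_j^k-S\xi(I).$$
Apply Lemma 4.2(c) to $R$ and add the bounds for the two kinds of rows. This proves (7.1).

Now sum (7.1) along the path to a random leaf $J$, chosen with probability proportional to $v(J)$. Leaves that are not light have total probability at most $\sqrt\tau$, and $H(J)=O(ML)$ always. So $\mathbb EH(J)=O(Mm/p^2)$.

Pinsker's inequality gives $\xi(I)^2\le2\mathbb E_\omega\ln\omega_j$. Along the path, these relative entropies have expected sum $\mathbb E\ln(v(J)/v(\text{root}))\le S$. Hence $\mathbb E\sum_I\xi(I)\le\sqrt{2MS}$, and
$$F(\text{root})\ge-O\big(M+Mp^{-3}\ln^2\ell+m^{11}\sqrt{MS}\big)=-O(Mp^{-3}\ln^2\ell).$$
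Finally,
$$G^A(\text{root})\ge F(\text{root})/A\ge-O(p^{-4}\ln^2\ell). \qquad\square$$

For general $c^-$, we build the known weight $c^-$ into the states. A weak approximation then affects only the improvement $c^+-c^-$.

*Proof of Lemma 4.3.* Form a new tower whose states are pairs $(s,\theta)$, where $s$ is an old state and $\theta\in[0,1]$ is a multiple of $\tau$. At a leaf, keep $(s,\theta)$ if $\theta\le c^-(s)$, and give it weight $c^+(s)-c^-(s)$.

At an inner node, the trellis of $(s,\theta)$ is that of $s$ with a counter added to the vertices. The counter starts at 0, increases by $\theta_j$ on an edge labelled $(s_j,\theta_j)$, and must end at $B\theta$. Working upwards, delete everything that is on no source-to-sink path, and delete the states that are left without a path.

The counter takes at most $B/\tau+1$ values. Divide the prior of each inner vertex by this number. The complexity of a path rises by at most $m$, so $H$ rises by at most $Mm$.

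For the given root state $s$, apply Lemma 7.1 to each surviving $(s,\theta)$, with shared random choices. Add $\theta$ to each result and output the maximum. A derivation of $(s,\theta)$ projects to a derivation of $s$ whose $c^-$-weight is at least $\theta$. This proves the upper bound.

For the lower bound, consider the fixed derivation. Define $\theta^*(J)$ by rounding $c_J^-$ down to a multiple of $\tau$. Define $\theta^*(I)$ by rounding down the average of $\theta^*$ over the children of $I$. Then
$$\theta^*(\text{root})\ge\operatorname{avg}_Jc_J^--(M+1)\tau.$$
If $\theta\le\theta^*(I)$ is a multiple of $\tau$, we can choose multiples $0\le\theta_j\le\theta_j^*$ of $\tau$ with sum $B\theta$. Doing this from the top down lifts the derivation to one of $(s,\theta^*(\text{root}))$. Its light leaves remain light in the sense of Lemma 7.1, which gives the stated bound. □

## 8 Edit distance to an automaton

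**THEOREM 8.1.** *Fix a nondeterministic automaton with a nonempty language, at most $N$ states and at most $N$ symbols. On inputs of length $1\le n\le N$, the edit distance to its language can be approximated within $\varepsilon n$, deterministically and in one pass, keeping $N^{O(p/\varepsilon)}$ bits between symbols. It can also be estimated within $O(pn)$, with probability at least $2/3$, from $N^{O(p)}$ nonadaptive queries.*

*Proof.* The language contains a word shorter than $N$, so the distance is at most $2N$. An alignment of $x$ with a word $y$ splits $y$ into pieces $y_1,\dots,y_n$. Piece $j$ costs 1 if it is empty. Otherwise it costs $|y_j|-1$, plus 1 if $x_j$ does not occur in it.

Take a program whose vertices in each layer are the pairs $(s,i)$, with $s$ a state of the automaton and $0\le i\le2N$. For $i'\ge i$, join $(s,i)$ to $(s',i')$ if some word of length $i'-i+1$ leads from $s$ to $s'$. Label this edge by all symbols that occur in such words. Also join $(s,i)$ to $(s,i)$ by an edge with the empty set.

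The edit distance is the minimum of $i+D_x((s_0,0),(s,i))$ over initial states $s_0$, accepting states $s$ and all $i$. The width is $O(N^2)$, and Section 3 approximates the entire matrix $D_x$ in both models. □

## 9 Lower bounds for approximating the distance to a program

We reduce from the indexing problem. Alice holds $t$ bits, Bob holds the position of one of them, and any randomized one-way protocol with error at most $1/3$ needs $\Omega(t)$ bits [13]. Alice will supply a prefix of the stream and Bob the rest.

The first construction checks a Reed–Muller codeword recursively. Recursive decoding of product codes in a stream also appears in [11], and a query lower bound of the same order for edit distance is proved in [2].

**THEOREM 9.1.** *For infinitely many $n$ there is a deterministic program of length $n$, with width and alphabet size polynomial in $n$, for which every randomized one-pass algorithm with additive error $n/10$ needs $n^{\Omega(1/\log\log n)}$ bits. The same bound holds for the number of nonadaptive queries.*

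*Proof.* Let $r$ be large, and let $q$ be a prime in $[2r,4r]$. For a binary string $i$ and $a\in\mathbb F_q$, define a set $C_{i,a}$ of strings of length $q^{|i|}$. If $i$ is empty, let $C_{i,a}=\{a\}$. If $i=(i_1,i')$, let $C_{i,a}$ consist of the concatenations $y_0\cdots y_{q-1}$ for which some affine function $\lambda$ on $\mathbb F_q$ satisfies
$$\lambda(i_1)=a\qquad\text{and}\qquad y_t\in C_{i',\lambda(t)}\ \text{ for all }t.$$
For fixed $i$, these sets are disjoint.

The property consists of the strings formed by one symbol $i\in\{0,1\}^r$, then a word of $C_{i,1}$, then $q^r$ copies of the symbol $i$. Its length is $n=2q^r+1$. To check it deterministically, it suffices to remember $i$ and, at each of the $r$ levels, the values of the first two completed blocks. The width is at most $2^r(q+1)^{2r}=n^{O(1)}$.

Alice views her $2^r$ bits as a function $g$ on $\{0,1\}^r$. Let $T_g$ be the table, in lexicographic order, of its multilinear extension to $\mathbb F_q^r$. Then $T_g\in C_{i,g(i)}$.

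For any multilinear $g$ and any $a\ne g(i)$, the table $T_g$ is at distance at least $(q-1)^r$ from $C_{i,a}$. Indeed, the affine functions $\lambda(t)$ and $g(t,i')$ differ at $t=i_1$. They therefore differ at $q-1$ or more points, and induction applies to each corresponding block. Note that $(q-1)^r\ge q^r/2$.

Alice streams an arbitrary symbol followed by $T_g$, and Bob streams $q^r$ copies of his index $i$. If $g(i)=1$, the distance is at most 1. If $g(i)=0$, one must either change all of Bob's symbols or move $T_g$ into $C_{i,1}$, so the distance is at least $q^r/2$. Error $n/10$ separates the two cases. The memory is therefore $\Omega(2^r)=n^{\Omega(1/\log\log n)}$.

Finally, a nonadaptive algorithm can be run in a stream with $O(\log n)$ bits per query. □

**THEOREM 9.2.** *There are deterministic programs of length $n$, with width and alphabet size $O(n)$, for which every randomized one-pass algorithm that outputs a number in $[\mathbf{dist}(x),\alpha\,\mathbf{dist}(x)]$, with $\alpha<2$, needs $\Omega(n)$ bits.*

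*Proof.* Accept the strings $i\,y\,i\,i\,i$ with $i\in[n-4]$, $y\in\{0,1\}^{n-4}$ and $y_i=1$. Alice streams a blank symbol followed by $y$, and Bob streams $i\,i\,i$. The distance is 1 if $y_i=1$, and 2 otherwise. □
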